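\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Prop}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{conv}[thm]{Convention}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\K}{\mathcal K}
\newcommand{\cl}[1]{\mathbf{#1}}
\newcommand{\Q}{\mathsf Q}

\title{Birkhoff's Variety Theorem for the Semantic Domains\\ of Syntax with Bindings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove Birkhoff's variety theorem for the plain set-theoretic semantics of syntax with
bindings, where sorts denote nonempty sets and binders act on full function spaces.
Signatures may be many-sorted and infinitary. Homomorphisms are the functions whose graphs
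are logical relations. They do not compose, and a family of models can have many products.
Nevertheless, a class of models is definable by equations between terms if and only if it is
closed under homomorphic images, submodels and all products. The variety generated by a
class $\K$ is $\cl{HSPP}(\K)$, which can be strictly larger than $\cl{HSP}(\K)$.
We also prove that, on every variety, the operations commuting with surjective homomorphisms
are exactly those definable by terms, with dummy variables allowed.
\end{abstract}

\section{Introduction}

Many calculi are specified by a binding signature and a set of equations. Examples include
the $\lambda$-calculus, quantifier logics up to logical equivalence, and process algebras
with input prefixes. When there are no binders, two classical theorems tie such
specifications to their models. Birkhoff's theorem \cite{Bir} says which classes of models
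are defined by equations. The theorem of Lawvere and Linton \cite{Law,Lin} recovers the
terms, modulo the equations, as the operations that commute with homomorphisms.

Gheri and Popescu \cite{GP} develop a universal algebra for bindings over many-sorted,
possibly infinitary signatures. They interpret terms in \emph{semantic domains}, where a
binder is simply an operation of type $(D\to D)\to D$, and they leave equational varieties
aside. Varieties of such models face a well-known obstacle: the natural homomorphisms do not
compose, so the models do not form a category under them (cf.\ \cite{HS,KX}). The variety
theorems for binders that we know of avoid the obstacle by changing the models, for instance
to nominal sets.

In this paper, we show that both classical theorems hold for the semantic domains
themselves. We allow any binding signature, assume that carriers are nonempty, and let
equations use variables of every sort.
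\begin{itemize}
\item A class of domains is definable by equations if and only if it is closed under
homomorphic images ($\cl H$), subdomains ($\cl S$) and all products ($\cl P$). The models of
the equations valid in a class $\K$ form exactly $\cl{HSPP}(\K)$ (Theorem~\ref{th-main}).
\item On any such class, an operation that commutes with surjective homomorphisms is defined
by a single term, possibly with dummy variables. The operation may itself be a binder
(Theorem~\ref{th-def}).
\end{itemize}
Two neighboring classical results fail in this setting: Tarski's formula $\cl{HSP}(\K)$ for
the generated variety, and the characterization of Horn classes by subalgebras, products and
ultraproducts. We give counterexamples to both, and a corrected theorem for Horn classes.

We first explain the definitions through examples (Section~\ref{sec-design}) and state them
in general (Section~\ref{sec-dom}). Then we build a replacement for the free algebra out of
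generic valuations (Section~\ref{sec-gen}). From it we obtain the variety theorem
(Section~\ref{sec-var}) and the definability theorem (Section~\ref{sec-def}). The
counterexamples (Section~\ref{sec-cex}) and a comparison with the literature
(Section~\ref{sec-rel}) come last. We work in ZFC, and the proofs have not been mechanized.

\section{Design Decisions}\label{sec-design}

This section motivates our notions of model (\ref{ss-full}), homomorphism (\ref{ss-hom}) and
equation (\ref{ss-eq}), using single-sorted examples.

\subsection{Full Function Spaces}\label{ss-full}

A semantic domain for the syntax of $\lambda$-calculus is a nonempty set $D$ with operations
\[
\mathsf{app}:D\times D\to D \qquad\qquad \mathsf{lam}:(D\to D)\to D.
\]
No family of admissible functions has to be supplied, and nothing has to be checked before
terms can be interpreted. In return, $\mathsf{lam}$ must have a value on the \emph{exotic}
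functions, those not denoted by any term with parameters. Equations say nothing about these
values. A variety theorem must therefore show that the closure operators can change them at
will.

\subsection{Homomorphisms Without Reference to Terms}\label{ss-hom}

Given $h:D\to E$, say that $f:D\to D$ \emph{descends} along $h$ to $g:E\to E$ if
$h\circ f=g\circ h$. For a binder $\Q$, we call $h$ a homomorphism if
$h(\Q^D f)=\Q^E g$ whenever $f$ descends to $g$. In other words, the graph of $h$ is a
logical relation \cite{Plo,Rey}.

A product is a structure on the cartesian product that makes the projections homomorphisms.
This fixes the $k$th coordinate of $\Q f$ only when $f$ descends along the $k$th projection,
so products are not unique. For example, let $D=\{0,1\}$ with $\Q$ constantly $0$, let $P$
be a product of $D$ and $D$, and consider the products of $P$ and $D$. The function
$f((x,y),z)=((0,z),x)$ descends along neither of the two projections, so we may put
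$\Q f=((1,1),1)$. But $f$ descends to the constant $0$ along $((x,y),z)\mapsto x$. This
composite of two homomorphisms is therefore not a homomorphism.

One could restore composition by asking only that $h$ preserve the values of terms. This
amounts to classical algebra with one operation for each term, so it builds the syntax into
the notion that is supposed to characterize it. Our homomorphisms do preserve the values of
terms, but there are fewer of them. This makes closure and commutation weaker hypotheses.

\subsection{Equations Between Terms}\label{ss-eq}

The variables of an equation range over elements. A scheme such as $\beta$ stands for the
set of its instances $\mathsf{app}(\mathsf{lam}(x.\,t),u)=t[u/x]$. Thus every environment
model of the $\lambda$-calculus \cite{Mey} gives a semantic domain satisfying $\beta$, once
its abstraction map is extended arbitrarily to all functions. Identities whose metavariables
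range over all functions are treated in Section~\ref{ss-more}.

\section{Terms and Semantic Domains}\label{sec-dom}

We now define signatures, terms and their interpretation (\ref{ss-sig}), the constructions
on domains (\ref{ss-con}) and equational theories (\ref{ss-th}).

\subsection{Binding Signatures and Interpretation}\label{ss-sig}

Fix a set of sorts. A \emph{sorted set} $X$ is a family of disjoint sets $X_s$, one for each
sort, and $|X|$ is the size of their union. Functions between sorted sets preserve sorts,
and $D^X$ is the set of such functions from $X$ to $D$.

A \emph{binding signature} has a set of operation symbols. Each symbol $\delta$ comes with a
result sort $s_\delta$, an index set $I_\delta$ and, for each $i\in I_\delta$, a sort $s_i$
and a sorted set $Y_i$ of variables bound in the $i$th argument. (We leave the dependence of
$s_i$ and $Y_i$ on $\delta$ implicit.) The following can always be arranged.

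\begin{ass}
$\kappa$ is an infinite regular cardinal above all $|I_\delta|$ and $|Y_i|$. A set is called
\emph{small} if it has fewer than $\kappa$ elements.
\end{ass}

For finitary syntax, take $\kappa=\aleph_0$. The sorted sets $T(X)$ of \emph{terms} are
defined inductively. Each $x\in X_s$ is in $T(X)_s$. If $t_i\in T(X+Y_i)_{s_i}$ for all
$i\in I_\delta$, then $\delta(Y_i.\,t_i)_{i}\in T(X)_{s_\delta}$. This is the usual scoped
presentation of terms modulo alpha-equivalence. By regularity, each term has a small set of
nodes, hence of free variables.

A \emph{$\delta$-input} over a sorted set $D$ is a family $f=(f_i)_{i\in I_\delta}$ of
functions $f_i:D^{Y_i}\to D_{s_i}$. A \emph{(semantic) domain} is a sorted set $D$, with
every $D_s$ nonempty, together with a function $\delta^D$ from $\delta$-inputs to
$D_{s_\delta}$ for each $\delta$. The standalone abstractions of \cite{GP} can be
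accommodated by giving them their own sorts. For a valuation $\rho\in D^X$, put
\[
\sem{x}\rho=\rho(x)\qquad\qquad
\sem{\delta(Y_i.\,t_i)_i}\rho=\delta^D\bigl(\sem{t_i}(\rho,-)\bigr)_i .
\]
By induction, $\sem t\rho$ depends only on the values of $\rho$ at the free variables of
$t$, and $\sem{t[\sigma]}\rho=\sem t(x\mapsto\sem{\sigma(x)}\rho)$ for every substitution
$\sigma$. A \emph{polynomial} of $D$ is a function $\sem t(c,-):D^Y\to D_s$, where $Y$ is
small, $t\in T(X+Y)_s$ and $c\in D^X$.

An \emph{equation} is a pair of terms of the same sort. It holds in $D$ if both sides have
the same value under every valuation. As carriers are nonempty, unused variables do not
affect validity. So every equation can be written over a fixed sorted set $V_0$ with
$\kappa$ variables of each sort, and the equations form a set. A \emph{variety} is the class
of all domains satisfying some set of equations.

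\subsection{Homomorphisms, Subdomains and Products}\label{ss-con}

Let $h:D\to E$ be a function between sorted sets. A function $f:D^Y\to D_s$ \emph{descends
along $h$} to $g:E^Y\to E_s$ if $h(f(b))=g(h\circ b)$ for all $b\in D^Y$. An input descends
to another if each of its components does. When $h$ is surjective, $g$ is unique. For
domains, we define:
\begin{itemize}
\item $h$ is a \emph{homomorphism} if $h(\delta^D f)=\delta^E g$ whenever a $\delta$-input
$f$ descends along $h$ to $g$. If $h$ is also surjective, $E$ is a \emph{homomorphic image}
of $D$.
\item $D$ is a \emph{subdomain} of $E$ if $D\subseteq E$ and the inclusion is a
homomorphism.
\item A \emph{subdirect product} of a set-indexed family $(D_k)_k$ is a domain carried by a
subset of $\prod_k D_k$ on which all projections are surjective homomorphisms. It is a
\emph{product} if its carrier is the whole of $\prod_k D_k$. The empty family is allowed.
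\end{itemize}
We write $\cl H(\K)$, $\cl S(\K)$ and $\cl P(\K)$ for the classes of all homomorphic images,
all subdomains and all products of members of $\K$.

\begin{prop}\label{p-pres}
If $h$ is a homomorphism, then $h(\sem t\rho)=\sem t(h\circ\rho)$ for all $t$ and $\rho$.
Hence varieties are closed under $\cl H$, $\cl S$ and $\cl P$.
\end{prop}
\begin{proof}
We use induction on $t$. For $t=\delta(Y_i.\,t_i)_i$, the induction hypothesis says that
$\sem{t_i}(\rho,-)$ descends to $\sem{t_i}(h\circ\rho,-)$, so the definition of homomorphism
applies. For the second claim, valuations lift along surjections, inclusions are injective,
and projections are jointly injective.
\end{proof}

All our domains will be built by means of the first part of the next proposition.

\begin{prop}\label{p-glue}
The following hold:
\begin{enumerate}
\item[(1)] Let $M$ be a sorted set with nonempty components, and let $h_k:M\to D_k$ be
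surjections onto domains. Suppose that for every $\delta$-input $f$ over $M$ there is
$m\in M_{s_\delta}$ such that $h_k(m)=\delta^{D_k}g$ whenever $f$ descends along $h_k$ to
$g$. Then $M$ can be made a domain on which all $h_k$ are homomorphisms.
\item[(2)] Every set-indexed family of domains has a product.
\item[(3)] Every subdirect product of a family is a subdomain of a product of that family.
\end{enumerate}
\end{prop}
\begin{proof}
For (1), choose such an $m$ as $\delta^Mf$. Part (2) follows, since the coordinates of an
element of a cartesian product can be prescribed independently.

For (3), let $M$ be the subdirect product and $P$ any product. Redefine $\delta^Pf$ to be
$\delta^M(f|_M)$ whenever each $f_i$ maps $M^{Y_i}$ into $M$. This makes the inclusion a
homomorphism. If such an $f$ descends to $g$ along the $k$th projection, then so does
$f|_M$, and the $k$th coordinate of the new value is $\delta^{D_k}g$. So we still have a
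product.
\end{proof}

\subsection{Equational Theories}\label{ss-th}

An \emph{equational theory} is a sort-respecting equivalence $\approx$ on $T(V_0)$ that is
closed under substitution and under the following rule. Suppose that, for each $i$, we have
$t_i[v_i]\approx u_i[v_i]$ for some injection $v_i:Y_i\to V_0$ whose values are fresh for
$t_i$ and $u_i$. Then $\delta(Y_i.\,t_i)_i\approx\delta(Y_i.\,u_i)_i$.

The next fact is the standard term model argument (cf.\ \cite{Mey,PS}). We need it only to
express our results in terms of provable equality.

\begin{prop}\label{p-compl}
The equations valid in a class of domains form an equational theory. Every equational theory
is the set of equations valid in some domain.
\end{prop}
\begin{proof}
The first claim follows from the two properties of interpretation in Section~\ref{ss-sig}.
For the second, let $D=T(V_0)/{\approx}$, and write $\overline t$ for the class of $t$. Say
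that $t\in T(V_0+Y)$ represents $f:D^Y\to D_s$ if $f(\overline u)=\overline{t[u]}$ for all
$u:Y\to T(V_0)$. If each $f_i$ is represented by some $t_i$, let $\delta^Df$ be the class of
$\delta(Y_i.\,t_i)_i$. Otherwise choose $\delta^Df$ arbitrarily. Taking distinct fresh
variables for $u$ shows that the choice of the $t_i$ is irrelevant. By induction on
$t\in T(X)$, we get $\sem t\overline\sigma=\overline{t[\sigma]}$ for all
$\sigma:X\to T(V_0)$. So $t=u$ holds in $D$ exactly when $t\approx u$.
\end{proof}

\section{Generic Valuations}\label{sec-gen}

Classically, the free algebra consists of the term functions, viewed inside a product
indexed by valuations. With binders, an input may descend along an arbitrary set $J$ of
projections, and we must find an element with the prescribed values on $J$. We deal with
this by introducing an ideal of negligible sets (\ref{ss-neg}) and showing that, outside a
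negligible set, the prescribed values come from a single term (\ref{ss-unif}). The term
functions, modified on negligible sets, then form a domain (\ref{ss-gd}).

\begin{conv}\label{conv}
In this section, $(D_k)_k$ is a set-indexed family of domains. The cardinal
$\theta\ge\kappa$ bounds the number of sorts, the number of operation symbols and every
$|D_k|$. We put $\mu=2^\theta$ and take a sorted set $V$ with $\mu^+$ variables of each
sort. We let $\Omega$ be the disjoint union of the sets $D_k^V$, and write $D_\omega$ for
the domain in which $\omega\in\Omega$ takes its values.
\end{conv}

We have $\kappa<\mu$ and $\theta^{<\kappa}\le\mu^{<\kappa}=\mu$. So there are at most $\mu$
small sorted sets up to isomorphism, and $|D_k^X|\le\mu$ for small $X$. Also
$|T(X)|\le\mu$ for small $X$, because a term is determined by its labeled paths, which form
a small set of finite words over an alphabet of size at most $\theta$.

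\subsection{Negligible Sets}\label{ss-neg}

A \emph{condition} for $D_k$ is a partial valuation from $V$ to $D_k$ defined on a small set
of variables. A \emph{requirement} is a $\mu$-indexed family of conditions defined on
pairwise disjoint sets. A valuation \emph{meets} the requirement if it extends one of these
conditions.

A set $N\subseteq\Omega$ is \emph{negligible} if, for each $k$, there is a collection of at
most $\mu$ requirements such that no valuation in $N\cap D_k^V$ meets all of them. ``Almost
all'' and ``almost everywhere'' mean outside a negligible set.

\begin{prop}\label{p-neg}
The following hold:
\begin{enumerate}
\item[(1)] Negligible sets are closed under subsets and under unions of at most $\mu$ sets.
\item[(2)] The set of valuations extending a given condition is not negligible. Hence, if a
property holds almost everywhere and, on each $D_k^V$, depends only on a small set of
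variables, then it holds everywhere.
\item[(3)] If some component of $D_\omega$ has at least two elements, then $\{\omega\}$ is
negligible.
\end{enumerate}
\end{prop}
\begin{proof}
Part (1) is immediate. For (2), list at most $\mu$ given requirements in order type at most
$\mu$. Starting from the given condition, add at stage $\xi$ one condition from the $\xi$th
requirement. At most $\kappa\cdot(|\xi|+1)<\mu$ variables have received a value before this
stage, so one of the $\mu$ disjoint conditions avoids them all. At the end, extend to a
total valuation, which meets every requirement. For the second claim of (2), a
counterexample would restrict to a condition all of whose extensions are counterexamples.

For (3), take $\mu$ distinct variables $x$ of the relevant sort. The one-variable conditions
giving $x$ a value other than $\omega(x)$ form a requirement that $\omega$ does not meet.
\end{proof}

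\subsection{Uniformity}\label{ss-unif}

We use the $\Delta$-system lemma \cite[Theorem~II.1.6]{Kun} in the following form. If
$\mu^{<\kappa}=\mu$ and $(U_\alpha)_{\alpha<\mu^+}$ is a family of small sets, then there
are a small set $R$ and a set of $\mu^+$ indices such that $U_\alpha\cap U_\beta=R$ for any
two distinct indices in that set.

\begin{thm}\label{th-unif}
Let $Y$ be small, let $J\subseteq\Omega$, and let $g^\omega:D_\omega^Y\to(D_\omega)_s$ be
given for $\omega\in J$. Assume that for every $v:Y\to V$ there is $t_v\in T(V)_s$ such that
\[
g^\omega(\omega\circ v)=\sem{t_v}\omega\quad\text{for almost all }\omega\in J.
\]
Then there is $t\in T(V+Y)_s$ such that $g^\omega=\sem t(\omega,-)$ for almost all
$\omega\in J$.
\end{thm}
\begin{proof}
Choose injections $v_\alpha:Y\to V$, for $\alpha<\mu^+$, with pairwise disjoint ranges. Let
$U_\alpha$ consist of the range of $v_\alpha$ and the free variables of $t_{v_\alpha}$. Pass
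to $\mu^+$ indices for which the $U_\alpha$ pairwise intersect in the same set $R$. Discard
the fewer than $\kappa$ indices for which the range of $v_\alpha$ meets $R$.

Each remaining $U_\alpha$ is the disjoint union of $R$, the range of $v_\alpha$ and the
range of an injection $w_\alpha:Z_\alpha\to V$. Here we take $Z_\alpha$ from a fixed set of
representatives of the small sorted sets. Renaming gives $u_\alpha\in T(R+Y+Z_\alpha)$ with
\[
\sem{t_{v_\alpha}}\omega=\sem{u_\alpha}(\omega|_R,\ \omega\circ v_\alpha,\ \omega\circ w_\alpha)
\quad\text{for all }\omega\in\Omega.
\]
There are at most $\mu$ possible pairs $(Z_\alpha,u_\alpha)$. So some set $B$ of $\mu$
indices shares one pair $(Z,u)$. We claim that almost all $\omega\in J$ satisfy:
\begin{enumerate}
\item[(i)] $g^\omega(\omega\circ v_\alpha)=\sem u(\omega|_R,\,\omega\circ v_\alpha,\,\omega\circ w_\alpha)$
for all $\alpha\in B$;
\item[(ii)] each $(b,c)\in D_\omega^Y\times D_\omega^Z$ equals
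$(\omega\circ v_\alpha,\,\omega\circ w_\alpha)$ for some $\alpha\in B$.
\end{enumerate}
Statement (i) fails only on a union of $\mu$ negligible sets. For (ii), fix $k$ and $(b,c)$.
For $\alpha\in B$, consider the condition that sends $v_\alpha(y)$ to $b(y)$ and
$w_\alpha(z)$ to $c(z)$. These conditions are defined on the disjoint sets
$U_\alpha\setminus R$, so they form a requirement. For each $k$ there are at most $\mu$ such
requirements, and a valuation meeting all of them satisfies (ii).

Together, (i) and (ii) give $g^\omega(b)=\sem u(\omega|_R,b,c)$ for all $b$ and $c$. We
obtain $t$ from $u$ by replacing the variables in $Z$ with any variables of $V$ of the same
sorts.
\end{proof}

\subsection{The Generic Domain}\label{ss-gd}

Define a sorted subset $G$ of $\prod_{\omega\in\Omega}D_\omega$ by
\[
G_s=\{\,m \mid \text{for some $t\in T(V)_s$, we have $m(\omega)=\sem t\omega$ for almost all $\omega$}\,\}.
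\]
For $v:Y\to V$, let $\hat v\in G^Y$ be given by $\hat v(y)(\omega)=\omega(v(y))$. We write
$\pi_\omega$ for the projections.

\begin{prop}\label{p-gen}
The following hold:
\begin{enumerate}
\item[(1)] Each $\pi_\omega:G\to D_\omega$ is surjective.
\item[(2)] Let $Y$ be small, and let $f:G^Y\to G_s$ descend along $\pi_\omega$ to $f^\omega$
for all $\omega\in J$. Then there is $t\in T(V+Y)_s$ such that $f^\omega=\sem t(\omega,-)$
for almost all $\omega\in J$.
\item[(3)] $G$ can be made a subdirect product of $(D_\omega)_{\omega\in\Omega}$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) The set $G_s$ is nonempty, which suffices if $(D_\omega)_s$ is a singleton. Otherwise,
by Prop~\ref{p-neg}(3), the value at $\omega$ of a member of $G_s$ can be changed freely.

(2) For $v:Y\to V$ and $\omega\in J$, we have $f^\omega(\omega\circ v)=f(\hat v)(\omega)$.
Since $f(\hat v)\in G$, Theorem~\ref{th-unif} applies.

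(3) Given a $\delta$-input $f$ over $G$, let $J$ be the set of all $\omega$ such that $f$
descends along $\pi_\omega$, say to $f^\omega$. Take a term $t_i$ for each $f_i$ as in (2),
and let $t=\delta(Y_i.\,t_i)_i$. Put $m(\omega)=\delta^{D_\omega}f^\omega$ for $\omega\in J$
and $m(\omega)=\sem t\omega$ otherwise. As $I_\delta$ is small, $m(\omega)=\sem t\omega$
almost everywhere. So $m\in G$, and Prop~\ref{p-glue}(1) applies.
\end{proof}

We call $G$, with any such structure, the \emph{generic domain} of the family.

\section{The Variety Theorem}\label{sec-var}

The generic domain of a family maps onto any model of the family's equations, provided
$\theta$ is large enough. This map respects polynomials (\ref{ss-poly}), but it need not be
a homomorphism. A second construction corrects the values on exotic inputs (\ref{ss-lim}).
This yields the main theorem (\ref{ss-end}) and its versions for other kinds of axioms
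(\ref{ss-more}).

\subsection{Polynomial Quotients}\label{ss-poly}

Let $C$ and $E$ be domains and let $A$ be a sorted subset of $C$. A surjection $q:A\to E$
makes $E$ a \emph{polynomial quotient} of $C$ if:
\begin{enumerate}
\item[(a)] Any two polynomials $C^Y\to C_s$ that agree on $A^Y$ are equal.
\item[(b)] Whenever $p$ is a $\delta$-input consisting of polynomials of $C$ with
$p_i(A^{Y_i})\subseteq A$, we have $\delta^Cp\in A$. If, in addition, $p|_A$ descends along
$q$ to $g$, then $q(\delta^Cp)=\delta^Eg$.
\end{enumerate}

\begin{prop}\label{p-poly}
In the setting of Convention~\ref{conv}, let $E$ be a domain with $|E|\le\theta$ that
satisfies every equation valid in all the $D_k$. Let $C$ be a product of
$(D_\omega)_{\omega\in\Omega}$ and let $\eta:V\to E$ be surjective. Then the rule
\[
q(m)=\sem t\eta\quad\text{if } m(\omega)=\sem t\omega\text{ for almost all }\omega
\]
defines a map $q:G\to E$ that makes $E$ a polynomial quotient of $C$.
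\end{prop}
\begin{proof}
Two terms that agree almost everywhere agree everywhere, by Prop~\ref{p-neg}(2), and so they
agree in $E$. Thus $q$ is well defined. It is surjective because $q\circ\hat v=\eta\circ v$.

By Prop~\ref{p-pres}, a polynomial $p$ of $C$ descends along every $\pi_\omega$ to some
$p^\omega$. By Prop~\ref{p-gen}(1), the restriction $p|_G$ determines every $p^\omega$, and
these determine $p$. This proves (a).

Let $p$ be an input as in (b). Prop~\ref{p-gen}(2), with $J=\Omega$, gives terms $t_i$ such
that $p_i^\omega=\sem{t_i}(\omega,-)$ almost everywhere. Put $t=\delta(Y_i.\,t_i)_i$. Then
\[
(\delta^Cp)(\omega)=\delta^{D_\omega}p^\omega=\sem t\omega\quad\text{for almost all }\omega.
\]
So $\delta^Cp\in G$ and $q(\delta^Cp)=\sem t\eta$. Now suppose $p|_G$ descends along $q$ to
$g$. For each $v:Y_i\to V$, the element $p_i(\hat v)$ agrees almost everywhere with the term
$t_i[v]$. Hence
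\[
g_i(\eta\circ v)=q(p_i(\hat v))=\sem{t_i}(\eta,\,\eta\circ v).
\]
Every member of $E^{Y_i}$ has the form $\eta\circ v$. Therefore $g_i=\sem{t_i}(\eta,-)$, and
$\delta^Eg=\sem t\eta$.
\end{proof}

\subsection{From Polynomial Quotients to Homomorphic Images}\label{ss-lim}

We now place copies of a generic domain along a long sequence, and read off the value in $E$
at the limit. If an input descends along enough coordinates to constrain this limit, then
uniformity forces it to be polynomial there. Otherwise, we are free to choose the limit that
$E$ asks for.

\begin{thm}\label{th-lim}
Every polynomial quotient of $C$ is a homomorphic image of a subdirect product of copies of
$C$.
\end{thm}
\begin{proof}
Let $q:A\to E$ be as in the definition. Extend the signature with a constant for each
element of $C$, and apply Section~\ref{sec-gen} to the family whose only member is $C$. Call
the resulting data $\mu'$, $\Omega'$ and $G'$. The generic domain $G'$ contains all constant
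functions $\Omega'\to C_s$. Let $\lambda=(\mu')^+$, and let $n$ range over the ordinals
below $\lambda$.

\smallskip\noindent\emph{The carrier.}
Let $M_s$ consist of the sequences $m\in(G'_s)^\lambda$ for which there is $a\in A_s$ such
that, for all sufficiently large $n$, the function $m(n)$ equals $a$ almost everywhere. As
$\Omega'$ is not negligible, $a$ is unique, and we call it $\lim m$. The map
$h=q\circ\lim:M\to E$ is surjective.

We view $M$ as a subset of $C^{\lambda\times\Omega'}$, with projections $\pi_{n,\omega}$.
Let $\iota_n:G'\to M$ put its argument at position $n$, and a fixed constant from $A$ of the
same sort at all other positions. Then $\pi_{n,\omega}\circ\iota_n=\pi_\omega$, so each
$\pi_{n,\omega}$ is surjective. It remains to verify the hypothesis of
Prop~\ref{p-glue}(1) for $h$ and all the $\pi_{n,\omega}$ together.

Fix a $\delta$-input $f$ over $M$. Let $J_n$ be the set of all $\omega$ such that $f$
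descends along $\pi_{n,\omega}$, say to $f^{n,\omega}$. Define a $\delta$-input $f^n$ over
$G'$ by
\[
f^n_i(b)=f_i(\iota_n\circ b)(n).
\]
For $\omega\in J_n$, the input $f^n$ descends along $\pi_\omega$ to $f^{n,\omega}$. So
Prop~\ref{p-gen}(2) gives, for every $n$:
\begin{equation}\label{eq-poly}
f^{n,\omega}\text{ consists of polynomials of $C$, for almost all }\omega\in J_n.
\end{equation}

\smallskip\noindent\emph{Choosing the limit.}
We claim that there are $a\in A_{s_\delta}$ and $n_0<\lambda$ such that:
\begin{enumerate}
\item[(I)] for every $n\ge n_0$, we have $\delta^Cf^{n,\omega}=a$ for almost all
$\omega\in J_n$;
\item[(II)] if $f$ descends along $h$ to $g$, then $q(a)=\delta^Eg$.
\end{enumerate}
Suppose first that $J_n$ is negligible for all $n$ from some $n_0$ on. Then (I) holds for
every $a$. We can satisfy (II) because $q$ is surjective and there is at most one $g$.

Suppose instead that $J_n$ is not negligible for unboundedly many $n$. For $b\in A^{Y_i}$,
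let $\tilde b\in M^{Y_i}$ have the value $b$ at every coordinate, and put
$r_i(b)=\lim f_i(\tilde b)\in A$. There are at most $\mu'$ pairs $(i,b)$, and $\lambda$ is
regular and greater than $\mu'$. Using Prop~\ref{p-neg}(1), we find $n_0$ such that, for
every $n\ge n_0$, almost all $\omega$ satisfy
\[
f_i(\tilde b)(n)(\omega)=r_i(b)\quad\text{for all }(i,b).
\]
For $\omega\in J_n$, the left side is $f_i^{n,\omega}(b)$. Combining this with
\eqref{eq-poly}, we see that for every $n\ge n_0$ and almost all $\omega\in J_n$, the input
$f^{n,\omega}$ consists of polynomials extending the $r_i$. There is at least one input of
this kind, since some $J_n$ with $n\ge n_0$ is not negligible. By (a) there is only one,
which we call $p$. By (b), the element $a=\delta^Cp$ lies in $A$, and it satisfies (I). If
$f$ descends along $h$ to $g$, then
\[
q(p_i(b))=h(f_i(\tilde b))=g_i(h\circ\tilde b)=g_i(q\circ b)\quad\text{for all }b\in A^{Y_i}.
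\]
So $p|_A$ descends along $q$ to $g$, and (b) gives (II).

\smallskip\noindent\emph{The required element.}
For $n<n_0$, put $m(n)=\delta^{G'}f^n$. For $n\ge n_0$, put
\[
m(n)(\omega)=
\begin{cases}
\delta^Cf^{n,\omega}&\text{if }\omega\in J_n,\\
a&\text{otherwise.}
\end{cases}
\]
By (I), each $m(n)$ with $n\ge n_0$ equals $a$ almost everywhere, and so belongs to $G'$.
Thus $m\in M$ and $\lim m=a$. We have $\pi_{n,\omega}(m)=\delta^Cf^{n,\omega}$ whenever
$\omega\in J_n$. For $n\ge n_0$ this holds by definition, and for $n<n_0$ it holds because
$\pi_\omega$ is a homomorphism on $G'$. Finally, (II) gives $h(m)=\delta^Eg$ whenever $f$
descends along $h$ to $g$.
\end{proof}

\subsection{End Product}\label{ss-end}

\begin{thm}\label{th-main}
Let $\K$ be a class of domains for a binding signature. The domains satisfying all equations
valid in $\K$ are exactly the members of $\cl{HSPP}(\K)$. Moreover, the following are
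equivalent:
\begin{enumerate}
\item[(1)] $\K$ is a variety.
\item[(2)] $\K$ is closed under $\cl H$, $\cl S$ and $\cl P$.
\item[(3)] $\K$ is closed under homomorphic images and subdirect products.
\end{enumerate}
\end{thm}
\begin{proof}
By Prop~\ref{p-pres}, the members of $\cl{HSPP}(\K)$ satisfy the equations of $\K$.
Conversely, let $E$ satisfy them. For each equation over $V_0$ that is not valid in $\K$,
choose a member of $\K$ refuting it. This gives a set-indexed family $(D_k)_k$ with the same
valid equations as $\K$. Take $\theta\ge|E|$ in Convention~\ref{conv}. By
Prop~\ref{p-poly}, $E$ is a polynomial quotient of some $C\in\cl P(\K)$. By
Theorem~\ref{th-lim}, $E$ is a homomorphic image of a subdirect product of copies of $C$. By
Prop~\ref{p-glue}(3), $E\in\cl{HSPP}(\K)$.

Since products are subdirect products, the same argument shows that (3) implies (1).
Prop~\ref{p-pres} shows that (1) implies (2), and Prop~\ref{p-glue}(3) shows that (2)
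implies (3).
\end{proof}

Combining this with Prop~\ref{p-compl}, we obtain:

\begin{cor}
Taking models is an order-reversing bijection between equational theories and classes of
domains closed under $\cl H$, $\cl S$ and $\cl P$.
\end{cor}

For example, the $\lambda$-theories correspond exactly to the classes of models of $\beta$
that are closed under these three operators.

\subsection{Horn Clauses and Metavariables}\label{ss-more}

By a \emph{Horn clause} we mean an implication from a small set of equations to an equation,
with all variables universally quantified. To characterize their models, we restrict the
last step of $\cl{HSPP}$.

Let $M$ be a subdomain of a product of domains $C_j$, each of which is a product of members
$D_{jk}$ of $\K$. The elements of $M$ have coordinates indexed by the pairs $(j,k)$. Let
$h:M\to E$ be a surjective homomorphism. We call $E$ a \emph{filtered image} of $\K$ if
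there is a filter on these pairs such that $h(m)=h(m')$ exactly when $m$ and $m'$ agree on a
set in the filter. The filter must be closed under small intersections, and it may be
improper.

\begin{thm}\label{th-horn}
A domain satisfies all Horn clauses valid in $\K$ if and only if it is a filtered image of
$\K$.
\end{thm}
\begin{proof}
Let $E$ be a filtered image. Take a clause valid in $\K$ and a valuation in $E$ satisfying
its premises, and lift the valuation to $M$. By Prop~\ref{p-pres}, both $h$ and the
coordinate maps $M\to D_{jk}$ preserve the values of terms. So the premises hold
simultaneously on a set of coordinates in the filter. The conclusion holds on that set, and
hence in $E$.

Conversely, let $E$ satisfy the clauses valid in $\K$. Choose $(D_k)_k$ in $\K$ so that
every clause refuted in $\K$ is refuted in some $D_k$. Construct $q:G\to E$ and $C$ as in
Prop~\ref{p-poly}, and then $h:M\to E$ as in Theorem~\ref{th-lim}. Let $\mathcal F$ consist
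of the subsets of $\Omega$ that contain almost all solutions of some small set of equations
true under $\eta$. This is a filter closed under small intersections.

For $a,a'\in G_s$, we claim that $q(a)=q(a')$ exactly when $a$ and $a'$ agree on a set in
$\mathcal F$. Let $a$ and $a'$ agree almost everywhere with the terms $u$ and $u'$. If
$q(a)=q(a')$, the single equation $u=u'$ provides such a set. For the other direction, there
is a small set $\Gamma$ of equations true under $\eta$ such that $\Gamma\Rightarrow u=u'$
holds at almost all $\omega$. By Prop~\ref{p-neg}(2), this clause holds in every $D_k$,
hence in $\K$ and in $E$. So $q(a)=q(a')$.

Now take the filter of all $W\subseteq\lambda\times\Omega'\times\Omega$ such that, for all
sufficiently large $n$ and almost all $\omega'\in\Omega'$, the section
$\{\omega\mid(n,\omega',\omega)\in W\}$ is in $\mathcal F$. It is closed under small
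intersections. Two elements $m,m'\in M_s$ agree on a set in this filter exactly when
$\lim m$ and $\lim m'$ agree on a set in $\mathcal F$, that is, when $h(m)=h(m')$. By
Prop~\ref{p-glue}(3), $M$ has the required form.
\end{proof}

A \emph{metavariable} is an additional operation symbol of small arity that binds nothing. A
\emph{second-order identity} is an equation that may contain metavariables. It holds in $D$
if it holds under all their interpretations as functions on $D$. Given $E$, let $E^\sharp$
be its expansion by a metavariable naming each function $E^Y\to E_s$, with $Y$ ranging over
representatives of the small sorted sets. Let $\K^\sharp$ be the class of all expansions of
members of $\K$ to this signature.

\begin{cor}
$E$ satisfies all second-order identities valid in $\K$ if and only if
$E^\sharp\in\cl{HSPP}(\K^\sharp)$.
\end{cor}
\begin{proof}
An equation valid in $\K^\sharp$ is a second-order identity valid in $\K$. Conversely, take
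an identity valid in $\K$ and an interpretation of its metavariables in $E$. Replacing each
metavariable by the name of its interpretation gives an equation valid in $\K^\sharp$. So
$E$ satisfies the identities of $\K$ exactly when $E^\sharp$ satisfies the equations of
$\K^\sharp$. Now apply Theorem~\ref{th-main}.
\end{proof}

\section{Terms as Natural Operations}\label{sec-def}

The interpretation theorem of \cite{GP} turns a term into an operation on every semantic
domain. We prove a converse, relative to arbitrary equations.

Let $\varepsilon$ be a new operation symbol, with small arity $(Y_i,s_i)_{i\in I}$ and result
sort $s$. A \emph{natural operation} on $\K$ assigns an interpretation $\varepsilon^D$ to
each $D\in\K$, in such a way that every surjective homomorphism between members of $\K$ is
also a homomorphism for $\varepsilon$. To write definitions of $\varepsilon$, we add
metavariables $F_i$, for $i\in I$, with arguments indexed by $Y_i$ and result sort $s_i$. An
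$\varepsilon$-input $f$ over $D$ then gives a domain $(D,f)$ for the extended signature, in
which $F_i$ denotes $f_i$.

\begin{thm}\label{th-def}
Let $\K$ be closed under subdirect products; for example, let it be a variety. An assignment
$D\mapsto\varepsilon^D$ is a natural operation on $\K$ if and only if there is a term $t$
over $V_0$, in the signature extended with the $F_i$, such that
\[
\varepsilon^Df=\sem t\rho\quad\text{in }(D,f),\qquad
\text{for all $D\in\K$, all inputs $f$ and all $\rho\in D^{V_0}$.}
\]
If every sort has a closed term in the extended signature, $t$ can be taken closed.
\end{thm}
\begin{proof}
Suppose $t$ exists. If $f$ descends to $g$ along a homomorphism $h:D\to E$, then $h$ is a
homomorphism from $(D,f)$ to $(E,g)$. So Prop~\ref{p-pres} gives
$h(\varepsilon^Df)=\varepsilon^Eg$.

Conversely, suppose that $\varepsilon$ is natural and that no term defines it. The candidate
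terms form a set. So there is a set-indexed family $(D_k,f^k)_k$, with $D_k\in\K$, such that
each candidate fails on some member. Let $(G,f)$ be the generic domain of this family, for
the extended signature. Forgetting the $F_i$ leaves a subdirect product of members of $\K$,
so $G\in\K$.

For $\omega\in D_k^V$, the projection $\pi_\omega$ is a surjective homomorphism for the
extended signature. In particular, $f$ descends along it to $f^k$. Naturality gives
\[
(\varepsilon^Gf)(\omega)=\varepsilon^{D_k}f^k\quad\text{for all $k$ and all }\omega\in D_k^V.
\]
Being an element of $G$, the function $\varepsilon^Gf$ agrees almost everywhere with some
term $t$. By Prop~\ref{p-neg}(2), it follows that $\sem t\omega=\varepsilon^{D_k}f^k$ for
all $k$ and all $\omega\in D_k^V$. Renaming the free variables of $t$ into $V_0$ gives a
candidate that fails on no member of the family, a contradiction.

For the last claim, substitute closed terms for the variables of $t$.
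\end{proof}

Dummy variables are needed even without binders: the equation $\mathsf f(x)=\mathsf f(y)$
singles out an element of every model, although there may be no closed terms. Taking
$\varepsilon$ to be a constant and using Prop~\ref{p-compl}, we get:

\begin{cor}\label{c-closed}
Assume every sort has a closed term, and let $\approx$ be an equational theory.
Interpretation is a one-to-one correspondence between closed terms modulo $\approx$ and
natural constants on the models of $\approx$.
\end{cor}

For instance, suppose one chooses an element in each model of $\beta$, compatibly with
surjective homomorphisms. Then the choice is the denotation of a closed $\lambda$-term,
which is unique up to $\beta$-conversion.

\section{Two Classical Theorems That Fail}\label{sec-cex}

Without binders, the variety generated by $\K$ is $\cl{HSP}(\K)$ \cite{Tar}. Our first
example shows that the second $\cl P$ in Theorem~\ref{th-main} cannot be dropped, even for
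quantified Boolean formulas.

\begin{prop}\label{p-hsp}
Take the signature of Boolean algebras with one binder $\Q$. Let $\mathbf 2$ be the
two-element Boolean algebra with $\Q g=g(0)\wedge g(1)$. Some four-element domain satisfies
all equations of $\mathbf 2$ but is not in $\cl{HSP}(\{\mathbf 2\})$.
\end{prop}
\begin{proof}
Every member of $\cl{HSP}(\{\mathbf 2\})$ is a Boolean algebra. We show that it also
satisfies, for all elements $b$ and all functions $g$:
\[
(*)\qquad\text{if $b\wedge g(x)=0$ for all $x$, then $b\wedge\Q g=0$.}
\]
In a product of copies of $\mathbf 2$, such a $g$ descends to the constant $0$ along every
projection that sends $b$ to $1$. So $(*)$ holds there. It passes to subdomains, by
extending $g$ with the value $0$. For a surjective homomorphism $h$, choose a section $e$ of
$h$ and put $f(x)=e(g(h(x)))\wedge\neg e(b)$. Then $f$ descends to $g$, and $(*)$ gives
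$e(b)\wedge\Q f=0$. Applying $h$ gives $b\wedge\Q g=0$.

Now let $E$ be the Boolean algebra $\{0,1\}^2$ and let $g_0(x,y)=(y,0)$. Put $\Q g_0=1$, and
$\Q g=g(0)\wedge g(1)$ for all other $g$. By induction, all terms are evaluated in $E$
coordinatewise as in $\mathbf 2$. Indeed, the body of a binder then denotes a coordinatewise
function, which cannot be $g_0$. So $E$ satisfies the equations of $\mathbf 2$. But $(*)$
fails for $g_0$ and $b=(0,1)$.
\end{proof}

For finitary signatures without binders, closure under isomorphic copies, subalgebras,
products and ultraproducts characterizes the classes defined by Horn clauses
\cite[Theorem~V.2.25]{BS}. By an \emph{ultraproduct} of domains we mean any domain on the
ultraproduct of the carriers whose operations are computed coordinatewise on the inputs that
are given coordinatewise.

\begin{prop}
For the signature with constants $0,1$ and one binder $\Q$, some class is closed under
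isomorphic copies, subdomains, products and ultraproducts, but is not definable by Horn
clauses.
\end{prop}
\begin{proof}
For a domain $N$ and a map $u:N\to\{0,1\}$, let $f_u:N\to N$ send $x$ to $1^N$ if $u(x)=0$,
and to $0^N$ otherwise. Call $u$ a \emph{witness} if $u(0^N)=0$, $u(1^N)=1$ and
$u(\Q f_u)=0$. Let $\K$ consist of the one-element domains and the domains that have a
witness.

Witnesses transfer along isomorphisms and restrict to subdomains. A witness for one factor
of a product, composed with the projection, is a witness for the product. If the factors of
an ultraproduct have witnesses $u_k$ on a set in the ultrafilter, then their ultralimit $u$
is a witness, since $f_u$ is given coordinatewise by the $f_{u_k}$. In all remaining cases
the constructed domain has one element. So $\K$ has the stated closure properties.

Let $D$ and $E$ both have carrier $\{0,1\}$, with the evident constants. In $D$, let $\Q$ be
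constantly $0$. In $E$, let $\Q$ be $1$ on negation and $0$ elsewhere. By induction, each
term denotes the same constant or projection in both, so they satisfy the same Horn clauses.
But $D\in\K$ and $E\notin\K$.
\end{proof}

\section{Discussion, Related Work and Future Work}\label{sec-rel}

Without binders, Theorem~\ref{th-main} is due to Birkhoff \cite{Bir}, with the infinitary
case due to S\l omi\'nski \cite{Slo} and the subdirect form to Kogalovskii \cite{Kog}. To
our knowledge, it is the first variety theorem in which binders act on full function spaces
and homomorphisms are ordinary functional logical relations. We took from \cite{GP} both the
semantic domains and the use of a regular cardinal to control infinitary terms.

\medskip\noindent\textbf{Other Universal Algebras for Bindings}\quad
Sun's binding algebras \cite{Sun} and Meinke's higher-type algebras \cite{Mei} come with
chosen families of functions, and Meinke proves a variety theorem for his algebras. Fiore,
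Hur and Mahmoud \cite{FH,FM} develop second-order equational logic and its functorial
semantics, building on the presheaf approach of \cite{FPT}. Gabbay \cite{Gab} proves a
variety theorem for nominal algebra, with an additional closure under atom abstraction. Kurz
and Petri\c san \cite{KP} also obtain variety theorems over nominal sets, and Milius and
Urbat \cite{MU} give a general categorical theorem. In all these settings, morphisms
compose. Kaposi and Xie \cite{KX} respond to the lack of well-behaved morphisms between
second-order models by translating to first-order theories. Prelogical relations \cite{HS}
restore composition by weakening the notion of logical relation. Our results show that
neither Birkhoff's characterization nor the recovery of terms needs composition. The cost of
its failure is the extra product in Theorem~\ref{th-main}.

\medskip\noindent\textbf{Parametricity and Definability}\quad
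Plotkin \cite{Plo} characterized $\lambda$-definability over infinite ground sets, using
binary logical relations up to rank two and Kripke relations at all types. Jung and Tiuryn
\cite{JT} used Kripke relations of varying arity, and our sets $J$ of coordinates resemble
their arities. Atkey \cite{Atk} used Kripke parametricity to identify polymorphic
higher-order abstract syntax with closed terms. Van Muylder, Nuyts and Devriese \cite{VND}
carry out a version of his argument in a nominal type theory. These results concern syntax
with no equations imposed on its operation symbols. Theorem~\ref{th-def} allows arbitrary
equations, so the terms need not have normal forms, and the operation is given only on the
models. On the other hand, it uses models of unrestricted cardinality and the axiom of
choice, and it makes no claim about models of impredicative polymorphism.

\medskip\noindent\textbf{Origin of the Techniques}\quad
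Embedding term functions in a product indexed by valuations is Birkhoff's idea. Negligible
sets are a variant of meager sets, and their combination with the $\Delta$-system lemma
follows a familiar pattern from Cohen forcing \cite{Kun}. What we add is their use to
control inputs that descend along only some projections, together with the limit construction
of Theorem~\ref{th-lim}.

\medskip\noindent\textbf{Future Generalizations}\quad
Our constructions use uncountable products even when $\K$ and $E$ are finite. It would be
interesting to describe the classes of finite domains closed under $\cl H$, $\cl S$ and
finite products. We also do not know whether the variety theorem holds for operations that
bind function variables, such as those of type $((D\to D)\to D)\to D$. Generic valuations
would then have to assign functions, and uniformity would no longer produce polynomials with
only element parameters, as the proof of Theorem~\ref{th-lim} requires.

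\end{document}
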